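# PHASE TRANSITION OF BACKTRACKING MATCHING PURSUIT AND THE CHOICE OF SUPPLEMENT SIZE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Backtracking matching pursuit (BMP) adds $L$ indices to a candidate support of size $K$ and prunes by least squares. Subspace pursuit (SP) is the case $L=K$. We study how the required number $M$ of noiseless Gaussian measurements depends on $L$, when $K\to\infty$, $K/N\to0$, and the nonzero amplitudes have a limiting distribution. We derive a state evolution for BMP and an explicit functional $\alpha^*$ of that distribution. Above $M=2\alpha^*K\log(N/K)$, recovery is exact for every $L$ up to a small multiple of $K$, provided $K/L$ is polynomial in $N/K$. Below it, if the distribution has no atoms, every sufficiently small fixed ratio $L/K$ fails. Failure means that the error stays bounded away from zero for any fixed number of iterations. For Gaussian, uniform and constant amplitudes, every schedule of sizes $O(K)$ fails below the same threshold, so a small supplement set is optimal. For Gaussian amplitudes the threshold is about $0.853K\log(N/K)$, whereas SP still fails at $0.96K\log(N/K)$ and $l_1$ minimization needs $2K\log(N/K)$.

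***Index Terms*—** Sparse recovery, backtracking matching pursuit, size of supplement set, phase transition, state evolution.

## 1. INTRODUCTION

Consider the recovery of a $K$-sparse vector $\mathbf x\in\mathbb R^N$ from

$$\mathbf y=\mathbf A\mathbf x,\qquad \mathbf A\in\mathbb R^{M\times N}. \tag{1}$$

SP [2] and CoSaMP [3] repeatedly enlarge a candidate support, by $K$ and $2K$ indices respectively, and cut it back to size $K$. Chen and Gu [1] allowed a supplement set of any size $L$ and asked which size is best. They gave a sufficient condition based on the restricted isometry property (RIP), and their simulations favored $L=0.25K$.

Sufficient conditions cannot rank the sizes. A ranking requires the point at which the algorithm stops working. This point is hard to locate because the false indices in the candidate set are selected for their correlation with the data. When $M$ is of order $K\log(N/K)$, they absorb a constant fraction of the undetected signal, which affects all later selection and pruning.

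### 1.1. Related Works

Jain, Tewari and Dhillon [4] analyzed the same family of algorithms under an RIP bound that does not depend on $L$. RIP conditions for greedy algorithms are converted into Gaussian measurement bounds in [5], and average-case bounds for iterative hard thresholding are given in [6]. These results are one-sided. The actual transitions of two-stage algorithms, and their dependence on tuning and amplitudes, have been measured experimentally [7, 8].

Sharp constants are known for other methods. The threshold of $l_1$ minimization is $(2+o(1))K\log(N/K)$ for all amplitudes [9, 10]. Orthogonal matching pursuit succeeds with about $2K\log(N-K)$ measurements [11]. State evolution was introduced for message passing in [12]. The closest result in spirit is due to Takeuchi [13], who obtains state evolution and thresholds for message passing at sublinear sparsity. That analysis uses the Onsager correction, which BMP does not have.

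This paper proves a state evolution for BMP (Theorem 1), a recovery guarantee (Theorem 2), and converse results (Theorems 3 and 4). Two ideas are borrowed. A best-correlated Gaussian column is viewed as a multiple of the residual plus noise, as in sparse regression coding [14]. The last part of the proof of Theorem 2 follows the descent argument of [4].

## 2. BACKTRACKING MATCHING PURSUIT

Let $T$ be the support of $\mathbf x$. Indices in $T$ are *true* and the others are *false*. Let $\mathbf a_j$ be the columns of $\mathbf A$, and let $\mathbf r_S$ be the residual of the least-squares fit of $\mathbf y$ on $\mathbf A_S$. Table 1 recalls the algorithm of [1], with a size that may vary between iterations. Unless stated otherwise, $L_l=L$.

**Table 1.** The BMP iteration

| Step | Operation |
|---|---|
| Start | $T^0=\Delta^0$ indexes the $K$ largest magnitudes of $\mathbf A^{\mathrm T}\mathbf y$, and $\mathbf r^0=\mathbf r_{T^0}$ |
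| Supplement | $\Delta^l$ indexes the $L_l$ largest magnitudes of $\mathbf A^{\mathrm T}\mathbf r^{l-1}$, and $\tilde T^l=T^{l-1}\cup\Delta^l$ |
| Prune | $T^l$ indexes the $K$ largest magnitudes of $\mathbf A_{\tilde T^l}^\dagger\mathbf y$ |
| Update | $\mathbf r^l=\mathbf r_{T^l}$; stop if $\mathbf r^l=\mathbf 0$ |

**Standing assumptions.** The entries of $\mathbf A$ are independent $\mathcal N(0,1/M)$, and

$$K\to\infty,\qquad \nu:=\log(N/K)\to\infty,\qquad \frac{M}{2K\nu}\to\alpha\in(0,\infty).$$

The signal is deterministic with $\|\mathbf x\|=1$. Random signals independent of $\mathbf A$ are covered by conditioning, and by symmetry we take $\mathbf x\ge0$. The numbers $\sqrt Kx_i$, $i\in T$, sorted increasingly, define a step function on $(0,1]$. We assume that it converges in $L^2$ to a positive, nondecreasing, left-continuous function $\xi$, the *profile*. "With high probability" (w.h.p.) means with probability tending to one.

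Put $\kappa=1/\alpha$, $t=\sqrt\kappa$ and $\tau=\sqrt{2\nu/M}$, so that $\sqrt K\tau\to t$. Define

$$E(w)=\int_0^w\xi^2,\qquad \Phi(w)=\sqrt{\kappa E(w)\big(1+\kappa wE(w)\big)},$$

$$\alpha^*=\sup_{0<w<1}\min\left\{\frac1{\xi(w)^2},\ \frac{E(w)\big(1+\sqrt{1+4w\xi(w)^2}\big)}{2\xi(w)^2}\right\}, \tag{2}$$

$$\alpha_0=\sup_{0<w<1}\min\left\{\frac1{\xi(w)^2},\ \frac{wE(w)^2}{1-E(w)}\right\}. \tag{3}$$

Then $\alpha<\alpha^*$ if and only if $\xi(w)<\min\{t,\Phi(w)\}$ for some $w$. Likewise, $\alpha<\alpha_0$ if and only if $\xi(w)<t<\Phi(w)$ for some $w$. In particular, $\alpha_0\le\alpha^*$.

We say that BMP *fails* if there is $c>0$ such that, for every fixed $Q$, w.h.p. $\|\mathbf x_{T\setminus T^l}\|\ge c$ for all $l\le Q$.

## 3. STATE EVOLUTION

The limit of BMP is a deterministic pursuit, which we call an *ideal run*. Indices become points of a measure space, called atoms, and cardinalities divided by $K$ become masses. Null sets are ignored.

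The true atoms form a probability space $\Omega$, carrying a function $x$ with the same distribution as $\xi$. Step $l$ creates a *batch* $W_l$ of false atoms, possibly of mass zero. On $L^2(\Omega\sqcup W_0\sqcup W_1\sqcup\cdots)$ define

$$\mathcal Az=z+t\sum_s\Big(\int_{W_s}z\Big)e_s,\qquad e_s=\frac{r^{s-1}}{\|r^{s-1}\|},\qquad r^{-1}=x. \tag{4}$$

Start from $T^{-1}=\emptyset$. Step $l$ has a mass $\lambda_l$, with $\lambda_0=1$, and proceeds as follows.

1. The correlation is $g=\mathcal A^*r^{l-1}$, which equals $t\|r^{l-1}\|$ on $W_l$. Choose $\Delta^l\supseteq W_l$ of mass $\lambda_l$, disjoint from $T^{l-1}$, such that $|g|\ge h$ on $\Delta^l$ and $|g|\le h$ elsewhere, for some $h\ge t\|r^{l-1}\|$.
2. Minimize $\|x-\mathcal Az\|$ over $z$ supported on $\tilde T^l=T^{l-1}\cup\Delta^l$. Let $T^l$ be a subset of mass one on which $|z|$ is largest.
3. Let $r^l$ be the least-squares residual on $T^l$. The run ends if $r^l=0$.

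Ties may be broken arbitrarily.

**Theorem 1.** *Fix $Q$, $\epsilon>0$ and a compact set $\Lambda\subset[0,\infty)$. Let the sizes $L_l$, which may depend on the data, satisfy $\operatorname{dist}(L_l/K,\Lambda)\to0$ uniformly. W.h.p. there is an ideal run with $\lambda_1,\lambda_2,\ldots\in\Lambda$ such that, for all $l\le Q$ up to its end, the quantities $|T\setminus T^l|/K$, $\|\mathbf x_{T\setminus T^l}\|^2$ and $\|\mathbf r^l\|^2$ are within $\epsilon$ of their ideal counterparts.*

The probabilistic input is the following lemma. Put $\mathbf r^{-1}=\mathbf y$ and $\mathbf e_l=\mathbf r^{l-1}/\|\mathbf r^{l-1}\|$. Let $F_l$ be the set of false indices first selected at step $l\le Q$. Let $\mathbf B$ have the columns

$$\mathbf b_i=\mathbf a_i\quad(i\in T),\qquad \mathbf b_j=s_j\mathbf a_j-\tau\mathbf e_l\quad(j\in F_l),$$

where $s_j=\operatorname{sign}\langle\mathbf a_j,\mathbf e_l\rangle$.

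**Lemma 1.** *Fix $\eta,\delta\in(0,1)$ and $C>0$. The following hold w.h.p.*

*(a) For every unit vector $\mathbf e$, at least $CK$ false indices satisfy $\langle\mathbf a_j,\mathbf e\rangle\ge(1-\eta)\tau$.*

*(b) For every set $J$ of at most $\delta K$ indices outside $T\cup F_0\cup\dots\cup F_Q$, all singular values of $[\mathbf B\ \mathbf A_J]$ are within $\sqrt{2\delta/\alpha}$ of one.*

*Proof.* (a) Each half-space in question has probability $p=e^{-((1-\eta)^2+o(1))\nu}$. We use the relative Vapnik–Chervonenkis inequality [15]. For $n$ samples and a class of dimension $d\le 2n$, the probability that some set has $P-P_n>u\sqrt P$ is at most $4(2en/d)^de^{-nu^2/4}$. Take $n=N-K$, $d=M+1$ and $u=\sqrt p/2$. The prefactor is $e^{O(K\nu^2)}$, while $np\ge Ke^{c\nu}$ for some $c>0$. This proves (a).

(b) A *transcript* lists the sets $\Delta^l,T^l$ and the signs $s_j$. The number of transcripts with $n=\sum_l|F_l|=O(K)$ is at most

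$$\binom Nn e^{O(K)}\le e^{n\nu+O(K)}.$$

There are at most $e^{\delta K\nu+O(K)}$ sets $J$.

Fix a transcript and $J$, and define $\mathbf e_l$ and $\mathbf B$ from the prescribed sets. The vector $\mathbf e_l$ depends only on the columns in $T\cup F_0\cup\dots\cup F_{l-1}$. Hence the map from the original columns to $[\mathbf B\ \mathbf A_J]$ is triangular and preserves volume. The density of $[\mathbf B\ \mathbf A_J]$ relative to a matrix with independent $\mathcal N(0,1/M)$ entries is therefore

$$\exp\Big(-M\tau\sum_l\sum_{j\in F_l}\langle\mathbf b_j,\mathbf e_l\rangle-\frac{nM\tau^2}2\Big).$$

If the transcript occurs and (a) holds, then $\langle\mathbf b_j,\mathbf e_l\rangle\ge-\eta\tau$. The density is then at most $e^{-(1-2\eta)n\nu}$.

The singular values of an $M\times k$ matrix with independent $\mathcal N(0,1/M)$ entries are within $\sqrt{k/M}+u$ of one, except with probability $2e^{-Mu^2/2}$ [16]. Here $k=o(M)$. The probability that (a) holds and (b) does not is thus at most

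$$\sum_n\exp\big(2\eta n\nu+\delta K\nu-(2-o(1))\delta K\nu\big).$$

We may use (a) with $\eta$ as small as we wish, so this tends to zero. □

*Proof of Theorem 1.* Lemma 1 remains true when $\eta,\delta\to0$ sufficiently slowly. It suffices to show that every sequence of instances satisfying it has a subsequence that converges to an ideal run.

Partition $T\cup F_0\cup\dots\cup F_Q$ into boundedly many classes, according to membership in $T$ and in all the sets $\Delta^l,T^l$. Pass to a subsequence along which the class masses converge, as do the distributions of $\sqrt Kx_i$ on the true classes. Their second moments also converge, by the $L^2$ assumption. The limiting classes define $\Omega$, $W_l$, $\Delta^l$ and $T^l$.

Associate the vector $\mathbf x\mathbf 1_C$ with a true class $C$, and $\mathbf 1_C/\sqrt K$ with a false class. These vectors are orthogonal, and their norms converge to those of the corresponding ideal functions. Classes of vanishing mass contribute vanishing vectors. Let $V$ be the span of the class vectors.

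Suppose that $\mathbf e_s=\mathbf B\hat{\mathbf e}_s+o(1)$ for $s\le l$, where $\hat{\mathbf e}_s\in V$ has the class coefficients of $e_s$. This holds for $l=0$ because $\mathbf y=\mathbf B\mathbf x$. Up to $o(1)$ in operator norm, the signed columns indexed by $T\cup F_0\cup\dots\cup F_l$ then form the matrix $\mathbf B\mathbf H$, where

$$\mathbf H=\mathbf I+\tau\sum_{s\le l}\hat{\mathbf e}_s\mathbf 1_{F_s}^{\mathrm T}.$$

The matrix $\mathbf H-\mathbf I$ has bounded norm and is nilpotent of bounded order. Hence $\mathbf H$ and $\mathbf H^{-1}$ are bounded. Since $\|\mathbf B^{\mathrm T}\mathbf B-\mathbf I\|\to0$, the correlations, coefficients and residual coordinates of step $l$ are within $o(1)$ in $l_2$ of those computed from $(\mathbf H,\mathbf x)$.

The space $V$ is invariant under $\mathbf H$, $\mathbf H^{\mathrm T}$ and restriction to classes, and these operators converge on $V$ to their ideal versions. So all these quantities converge to the ideal ones. This continues the induction unless $r^l=0$.

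Convergence in $l_2$ gives convergence of the rescaled empirical distributions on each class. The inequalities defining selection and pruning therefore pass to the limit. Finally, Lemma 1(a) gives $h\ge t\|r^{l-1}\|$ and $\Delta^l\cap T^{l-1}=\emptyset$. □

If the ideal set $T^0$ misses true mass $w>0$, then $W_0$ has mass $w$ and $h=t$. The missed atoms then have $x\le t$, and the detected ones have $x\ge t$.

## 4. PERFORMANCE GUARANTEES

**Theorem 2.** *Let $\alpha>\alpha^*$ and $p\ge1$. There are $\bar\lambda,C>0$, depending only on $\alpha,\xi,p$, such that for*

$$K(K/N)^p\le L\le\bar\lambda K,$$

*w.h.p. $\|\mathbf x_{T\setminus T^l}\|^2\le Ce^{-lL/(2K)}$ for all $l$. In particular, BMP recovers $\mathbf x$ exactly in $O\big((K/L)\log(2/x_{\min})\big)$ iterations, where $x_{\min}=\min_{i\in T}x_i$.*

If $K\le N^{1-c}$ for a fixed $c>0$, a suitable $p$ admits every size from $1$ to $\bar\lambda K$.

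*Proof.* The proof has four parts. We describe the fits that contain few new false indices, show that BMP makes progress on them, show that new false indices remain few, and finish by a local argument.

Put $\epsilon_0=\min\{1,\alpha\}/300$ and $\rho_0=E(\epsilon_0)/(2+2\kappa)$. Let $w_+$ be the measure of $\{\xi\le t\}$, and let $\rho=\sqrt{\alpha^*/\alpha}<1$. By (2),

$$\Phi(w)\le\rho\,\xi(w)\qquad(0<w\le w_+). \tag{5}$$

Define $\eta$ by $1+2\eta=\rho^{-1/2}$. We take $\bar\lambda=\delta\le\epsilon_0$, with $\delta$ sufficiently small. Unless indicated, constants do not depend on $\delta$.

*Part 1: approximate fits.* Let $\mathcal C=T\cup T^0$, and call the other indices *outsiders*. Let $S\subset\mathcal C\cup J$, where $J$ consists of at most $2\delta K$ outsiders. Put

$$\sigma^2=\|\mathbf x_{T\setminus S}\|^2,\qquad m=|S\cap F_0|/K,\qquad\gamma=(1+\kappa m\sigma^2)^{-1}.$$

By Lemma 1 with $Q=0$, the fit on $S$ is within $O(\sqrt\delta)$ in $l_2$ of the fit for the matrix $(\mathbf I+\tau\mathbf x\mathbf 1_{F_0}^{\mathrm T})\oplus\mathbf I_J$. Solving the latter gives, up to this error and the signs $s_j$:

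- coefficients $\gamma x_i$ on $S\cap T$, $\tau\gamma\sigma^2$ on $S\cap F_0$, and zero on $S\cap J$;
- correlations $\gamma x_i$ on $T\setminus S$ and $\tau\gamma\sigma^2$ on $F_0\setminus S$;
- squared residual norm $\gamma\sigma^2=(\sigma^{-2}+\kappa m)^{-1}$.

For $J=\emptyset$ the error is $o(1)$.

We also need a finer continuity estimate. There is $\zeta=\zeta(\delta)>0$ such that, for $S,S'\subset\mathcal C\cup J$,

$$|S\triangle S'|\le\zeta K\quad\Longrightarrow\quad\|\mathbf r_S-\mathbf r_{S'}\|=O(\delta). \tag{6}$$

By passing through the union we may assume $S'=S\sqcup Z$. Then $\|\mathbf r_S-\mathbf r_{S'}\|=O(\|\mathbf A_Z^{\mathrm T}\mathbf r_S\|)$. Write

$$\mathbf r_S=\mathbf r_{S\cap\mathcal C}-\mathbf P\mathbf A_{S\cap J}\mathbf z,$$

where $\mathbf P$ projects off the columns in $S\cap\mathcal C$, and $\mathbf z$ holds the coefficients on $S\cap J$. Both $\|\mathbf z\|$ and $\|\mathbf A_Z^{\mathrm T}\mathbf P\mathbf A_{S\cap J}\|$ are $O(\sqrt\delta)$, so the second term contributes $O(\delta)$. The first contributes at most $\|\mathbf x_Z\|+O(\sqrt\zeta)+o(1)$. This follows from the formulas above on $Z\cap\mathcal C$, and from Lemma 1(b) with parameter $\zeta$ on $Z\cap J$. A small $\zeta$ gives (6).

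*Part 2: progress.* Consider the steps that begin with $\|\mathbf r\|^2\ge\rho_0$ and with fewer than $\delta K$ outsiders selected so far. We prove inductively that

$$|\langle\mathbf a_j,\mathbf e_l\rangle|\ge(1+\eta)\tau\quad(j\in\Delta^l),\qquad \|\mathbf r^l\|^2\le\|\mathbf r^{l-1}\|^2-cL/K. \tag{7}$$

Take $S=T^{l-1}$. The residual has not increased, and $m$ is at most its initial value. The formula for the residual norm and Theorem 1 at step zero give

$$\sigma^2\le E(w_+)+O(\sqrt\delta),\qquad m\le w_++o(1).$$

Let $\Phi_S^2=\kappa\sigma^2(1+\kappa m\sigma^2)$, which is bounded below, and let $h=\rho^{-1/2}\Phi_S$. By (5), $h+\delta<t$ for small $\delta$.

There is a constant $a>0$ such that at least $aK$ missed indices have $\sqrt Kx_i\ge h$. To see this, suppose otherwise, and let $w'\le w_+$ be the measure of $\{\xi\le h+\delta\}$. Then

$$m\le w'+a+o(1),\qquad \sigma^2\le E(w')+1-E(1-a)+o(1).$$

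Up to an error that vanishes with $a$, it follows that $\Phi_S\le\Phi(w')\le\rho(h+\delta)\le\sqrt\rho\,\Phi_S+\delta$. This is impossible for small $a$ and $\delta$.

By Part 1, all but $O(\delta K)$ of these indices have correlation at least $(1+\eta)\tau\|\mathbf r_S\|$. More than $L$ remain, which proves the first claim in (7).

Any $L$ columns under consideration have squared operator norm at most $1+O(\sqrt\delta)$. The supplement therefore lowers the squared residual by at least $L\tau^2(\|\mathbf r_S\|^2-O(\sqrt\delta))$.

Since $\sigma^2$ is bounded below, so are the missed mass and $m$. At least half of $\tilde T^l\cap F_0$ thus has coefficients of magnitude at most $\tau(\|\mathbf r_S\|^2+O(\sqrt\delta))$. Pruning raises the squared residual by at most $L\tau^2(\|\mathbf r_S\|^4+O(\sqrt\delta))$. Finally,

$$\rho_0\le\|\mathbf r_S\|^2\le(1+\kappa m)^{-1}+O(\sqrt\delta).$$

This proves the second claim. In particular, there are only $O(K/L)$ such steps.

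*Part 3: outsiders remain few.* Suppose that these steps select $n\in[\delta K,2\delta K]$ outsiders. Let $l(j)$ be the step at which outsider $j$ is first selected, and $s_j$ the sign of its correlation then. By (7),

$$\sum_js_j\langle\mathbf a_j,\mathbf e_{l(j)}\rangle\ge(1+\eta)n\tau.$$

Group the steps into boundedly many blocks of length $\lceil\zeta K/(2L)\rceil$. Let $\bar{\mathbf e}_l$ be the direction used at the first step of the block containing $l$. By (6), $\|\mathbf e_l-\bar{\mathbf e}_l\|\le C_1\delta$. One of the following must hold:

$$\sum_js_j\langle\mathbf a_j,\mathbf e_{l(j)}-\bar{\mathbf e}_{l(j)}\rangle\ge\tfrac12\eta n\tau, \tag{8}$$

$$\sum_js_j\langle\mathbf a_j,\bar{\mathbf e}_{l(j)}\rangle\ge(1+\tfrac12\eta)n\tau. \tag{9}$$

For (8), fix the full transcript. There are $\exp(O(K\log(eN/L)))=e^{O(K\nu)}$ choices. Replace any difference of norm above $C_1\delta$ by zero, and reveal the columns in order of first selection. Each new column is independent of the vector it multiplies. The sum is therefore sub-Gaussian with variance proxy $nC_1^2\delta^2/M$, and (8) has probability at most $\exp(-\eta^2K\nu/(4C_1^2\delta))$. For small $\delta$, the union bound tends to zero.

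For (9), fix only $F_0$, the outsiders, the signs, the block of first selection of each outsider, and the candidate sets at the beginnings of the blocks. With $n_0=|F_0|$, there are at most $\exp((n_0+n)\nu+O_\delta(K))$ choices.

For each choice, the variables $s_j\langle\mathbf a_j,\mathbf e_0\rangle$, $j\in F_0$, and the summands of (9) are independent $\mathcal N(0,1/M)$. By Lemma 1(a), we may require the former to be at least $(1-\eta')\tau$, where $\eta'=\eta\delta/4$. The joint probability is at most

$$\exp\big(-(1-2\eta')n_0\nu-(1+\eta)n\nu\big),$$

so this union bound also tends to zero.

Hence w.h.p. $\|\mathbf r^l\|^2<\rho_0$ is reached in $O(K/L)$ steps. At that time Part 1 gives $|T\setminus T^l|<\epsilon_0K$.

*Part 4: exact recovery.* Apply the singular value bound [16] with $u=1/12$ to the sets $T\cup J$ with $|J|\le2\epsilon_0K$. There are at most $e^{(1+o(1))M/300}$ of them. W.h.p. all their Gram matrices have spectrum in $[4/5,6/5]$.

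Let $S=T^{l-1}$ miss $k<\epsilon_0K$ true indices, with $k\geq1$, and put $\mathbf r=\mathbf r_S$ and $q=\min\{1,L/k\}$. From $\|\mathbf r\|^2=\langle\mathbf x_{T\setminus S},\mathbf A_{T\setminus S}^{\mathrm T}\mathbf r\rangle$ we obtain $\|\mathbf A_{T\setminus S}^{\mathrm T}\mathbf r\|^2\ge\frac45\|\mathbf r\|^2$. The supplement thus lowers the squared residual by at least $\frac23q\|\mathbf r\|^2$.

Let $\mathbf z$ be the fit on $\tilde T^l$. Its normal equations give

$$\|\mathbf z_{\tilde T^l\setminus T}\|^2\le\tfrac1{25}\|\mathbf x-\mathbf z\|^2\le\tfrac1{20}\|\mathbf r\|^2.$$

Since $|\tilde T^l\setminus T|\ge\max\{k,L\}$, pruning raises the squared residual by at most $\frac65\cdot\frac q{20}\|\mathbf r\|^2$. Therefore

$$\|\mathbf r^l\|^2\le\big(1-L/(2K)\big)\|\mathbf r\|^2.$$

Moreover, $\|\mathbf x_{T\setminus T^l}\|^2\le\frac54\|\mathbf r^l\|^2<\frac58E(\epsilon_0)$. Fewer than $\epsilon_0K$ indices remain missed, and the argument repeats. Recovery is exact once the missed energy is below $x_{\min}^2$. □

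## 5. OPTIMAL SIZE OF THE SUPPLEMENT SET

**Theorem 3.** *(a) If $\alpha<\alpha_0$, BMP fails for every schedule of sizes $L_l\le CK$, where $C$ is any constant. The schedule may depend on the data.*

*(b) If $\xi$ is strictly increasing and $\alpha<\alpha^*$, there is $\bar\lambda>0$ such that BMP fails whenever $L/K\to\lambda\in(0,\bar\lambda]$.*

By Theorem 1 it suffices to study ideal runs. We first make a simplification. All residuals $r^l$ vanish on a false atom of $W_s$ that has never survived pruning. Its correlation is then $t\langle e_s,r\rangle$, so it can be selected again only if $r$ is parallel to $r^{s-1}$. Since $\langle x,r\rangle=\|r\|^2$, this forces $r=r^{s-1}$, and the atom can be replaced by one from the new batch. We therefore delete such atoms. From now on, a *discarded* false atom is one that has belonged to a candidate set.

Call a run *regular* as long as no true atom has been discarded and no discarded atom has been selected again.

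**Lemma 2.** *In a regular run, let $S$ be $\tilde T^l$ or $T^l$, with residual $r$. Let $m_s$ be the mass of $S\cap W_s$, let $\sigma^2=\int_{\Omega\setminus S}x^2>0$, and let $E_k$ be the true energy selected at step $k$.*

*On the true atoms not selected before step $s$, one has $e_s=\theta_sx$ with $\theta_s>0$ and $\theta_0=1$. The coefficients are $\gamma_kx$ on the true atoms selected at step $k$, and $c_s>0$ on $S\cap W_s$, where*

$$\gamma_k=1-\sum_{s\le k}\beta_s,\qquad\beta_s=t\theta_sm_sc_s,$$

$$(1+\kappa m_s)c_s=t\theta_s\Big(\sigma^2+\sum_{k\ge s}E_k(1-\gamma_k)\Big). \tag{10}$$

*Equation (10) defines $c_s$ also when $m_s=0$. Moreover, $\|r\|^2=\gamma_l\sigma^2$, and $\theta_{l+1}=\|r\|/\sigma^2$ if $S=T^l$. A discarded atom $j\in W_s$ has correlation*

$$g(j)=c_s-t\sum_{k>s}m_kc_k\rho_k(j),\qquad\rho_k=\mathcal A^*e_k. \tag{11}$$

*Proof.* Use induction on $l$. The columns of $W_k$ are orthogonal to those of $T^{k-1}$, because $e_k$ is. Distinct batches in $S$ are therefore orthogonal. Within a batch, the Gram operator is $z\mapsto z+\kappa\int z$. Between $W_s$ and a true atom selected at step $k$, its kernel is $t\theta_sx$ if $s\le k$, and zero otherwise. These facts give (10). A discarded atom has the additional kernel $t\rho_k(j)$ with each later batch, which gives (11).

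Eliminating the $\gamma_k$ leaves a system for the $\beta_s$ with $m_s>0$. Its matrix is a positively rescaled Schur complement of a Gram matrix, so it is positive definite. Its off-diagonal entries are nonpositive, so its inverse is entrywise nonnegative. The right side is positive. Hence $\beta_s\ge0$, and (10) gives $c_s>0$.

Finally, $r=\gamma_lx$ on $\Omega\setminus S$ and $r=0$ on $\Omega\cap S$. Thus $\|r\|^2=\langle x,r\rangle=\gamma_l\sigma^2>0$. □

If all false atoms of $S$ lie in $W_0$, these equations reduce to

$$\gamma_k=(1+\kappa m_0\sigma^2)^{-1},\qquad c_0=t\|r\|^2. \tag{12}$$

If such an $S=T^l$ misses the lowest true mass $w$, then $t/\theta_{l+1}=\Phi(w)$. Thus $\Phi(w)$ is the amplitude that a true atom needs in order to compete with new false atoms.

Call step $l$ *idle* if $\Delta^l=W_l$. Write $r=r^{l-1}$, and use primes for values after the step. By orthogonality, the fit on $\tilde T^l$ leaves the old coefficients unchanged and gives $W_l$ the coefficient

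$$c=t\|r\|/(1+\kappa\lambda_l). \tag{13}$$

**Lemma 3.** *In an idle step of a regular run, suppose that mass $m>0$ of $W_l$ displaces sets $D_s\subset W_s$ of masses $d_s$, with $\sum d_s=m$. Assume that only one batch is affected, or that no true atom has been selected after step zero. Then*

$$\|r'\|^2=\frac{\|r\|^2}{1+\kappa m}+\sum_sd_sc_sc_s', \tag{14}$$

*and $c_s'\le(1+\kappa d_s)c_s\le t\|r\|$ whenever $d_s>0$. If $c_s'<t\|r\|$ for all these $s$, then $\|r'\|<\|r\|$ and $c_s'<t\|r'\|$ for all these $s$.*

*Proof.* Let $u_s$ be the component of $\mathcal A1_{D_s}$ orthogonal to the retained old columns. Under either assumption the $u_s$ are mutually orthogonal. The removal changes $r$ into $r+\sum c_su_s$. Adding the surviving part of $W_l$ then lowers the squared norm by $\kappa m\|r\|^2/(1+\kappa m)$, and does not change the correlations on $D_s$. By (11), those correlations are

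$$c_s'=c_s\|u_s\|^2/d_s\le(1+\kappa d_s)c_s.$$

This proves (14). Pruning gives $c_s\le c\le t\|r\|/(1+\kappa m)$.

If $c_s'<t\|r\|$, then (14) gives $\|r'\|<\|r\|$. It also gives

$$\kappa\|r'\|^2\ge t\|r\|c_s+\kappa d_sc_sc_s'>(1+\kappa d_s)c_sc_s'\ge c_s'^2.\qquad\square$$

**Lemma 4.** *Suppose that $T^0$ misses true mass $w>0$, and that $x<\Phi(w)$ on the missed atoms. Then $T^l\cap\Omega=T^0\cap\Omega$ for every $l$, whatever the masses $\lambda_l$.*

*Proof.* We prove by induction that all steps after step zero are idle, the run is regular, every change of the candidate set strictly lowers $\|r\|$, and discarded atoms satisfy $0\le g<t\|r\|$. Under these hypotheses $\sigma^2$ is constant, and

$$c_0=\frac{t\sigma^2}{1+\kappa m_0\sigma^2},\qquad c_s=\frac{t\|r^{s-1}\|}{1+\kappa m_s}\quad(s\ge1). \tag{15}$$

Since $\theta=\|r\|/\sigma^2$ has not increased, missed atoms satisfy $\theta x<t$. The next step is therefore idle.

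True coefficients, if there are any, are at least $t/(1+\kappa m_0\sigma^2)$, and in that case $\sigma^2<1$. They exceed $c_0$, and they exceed $c$ if $m_0<\lambda_l$. So mass at least $\lambda_l$ lies strictly below them, and no true atom is discarded.

Suppose that $m>0$ and $d_s>0$. By (15), equality in $c_s'\le(1+\kappa d_s)c_s$ would force $c_s'=t\|r^{s-1}\|>t\|r\|$, which Lemma 3 excludes. Hence the strict conclusions of Lemma 3 hold.

Newly discarded atoms have $g'=c_s'$. For a previously discarded $j\in W_s$, (11) gives

$$g'(j)=\frac{g(j)}{1+\kappa m}+(c_s'-c_s)+t\sum_{s<k<l}\rho_k(j)(m_kc_k-m_k'c_k').$$

Here $0\le\rho_k(j)\le t$, and all terms are nonnegative. If $d_s>0$, then (11) gives $g'(j)\le c_s'<t\|r'\|$.

Now let $d_s=0$. Each $k\ge1$ with $d_k>0$ has $c_k\le t\|r\|/(1+\kappa m)$, so $m_k\ge m$ by (15). It follows that

$$m_kc_k-m_k'c_k'\le d_k\sqrt{c_kc_k'/(1+\kappa m)}.$$

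The Cauchy–Schwarz inequality and (14) yield

$$g'(j)<t\left(\frac{\|r\|}{1+\kappa m}+t\sum_{k\ge1}d_k\sqrt{\frac{c_kc_k'}{1+\kappa m}}\right)\le t\|r'\|.$$

This completes the induction. □

*Proof of Theorem 3.* (a) Choose $\bar w$ with $\xi(\bar w)<t<\Phi(\bar w)$. The initial missed mass $w$ is at least $\bar w$, and missed atoms satisfy $x\le t<\Phi(w)$. By Lemma 4, the missed energy is always at least $E(\bar w)$.

(b) Let $w_0$ be the measure of $\{\xi<t\}$. Let $w_*$ be the largest $w\in(0,w_0]$ with $\xi(w)\le\Phi(w)$. It exists by $\alpha<\alpha^*$ and left-continuity. We show that the lowest true mass $w_*$ is never selected.

If $w_*=w_0$, Lemma 4 applies because $\xi$ is strictly increasing. Assume $w_*<w_0$, so that $\Phi(w_0)<t$. Put

$$\sigma_*^2=E(w_*),\qquad\theta_*=\frac t{\Phi(w_*)},\qquad R^2=\frac{\sigma_*^2}{1+\kappa w_*\sigma_*^2}.$$

Then $R=\theta_*\sigma_*^2<1$. In the rest of this proof, $o(1)$ refers to $\lambda\to0$, uniformly over steps and ideal runs. In a regular run, true atoms are selected in decreasing order of amplitude. Let $w$ denote the current missed mass.

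*Stage 1: supplements consist of true atoms.* By (12), discarded atoms have correlation $t\|r\|^2<t\|r\|$. Selected atoms have $x\ge\Phi(w)\ge\Phi(w_*)\ge\xi(w_*)$, so $w\ge w_*$ persists. Since $\Phi(w)>tE(w)$, true coefficients exceed $c_0$, and only atoms of $W_0$ are discarded.

Let $s\geq1$ be the first step with a nonnull new batch. Just before it, $\xi(w-\lambda)\le\Phi(w)$. The function $\xi-\Phi$ is lower semicontinuous and positive on $(w_*,w_0]$. Hence

$$w=w_*+o(1),\qquad\theta_s=\theta_*-o(1),\qquad\theta_s\ge t/\Phi(w_0)>1.$$

*Stage 2: the consecutive steps from $s$ on that select positive true mass.* Call their batches *early*. After step $s$, all missed atoms have $x\le t/\theta_s$. Every step $k$ of this stage thus has $\theta_k\ge\theta_s$, and so $\theta_k^2\ge1+\kappa\lambda$ for small $\lambda$.

Assume inductively that the run is regular, that $w\ge w_*$, and that only atoms of $W_0$ have been discarded. Let $F=w-m_0$ be the early mass in $T^l$. From (10),

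$$\beta_0\ge\frac{\kappa m_0\sigma^2}{1+\kappa w\sigma^2},\qquad\beta_k\ge\kappa m_k\sigma^2\quad(k\ge1).$$

Consequently,

$$\theta_{l+1}^2=\frac{\gamma_l}{\sigma^2}\le\frac{1-\kappa^2w\sigma^4F}{\sigma^2(1+\kappa w\sigma^2)}\le\theta_*^2\big(1-\kappa^2w_*\sigma_*^4F\big).$$

The next step can therefore select only true atoms with $x\ge\Phi(w_*)$, which preserves $w\ge w_*$. If it selects any, then $\theta_{l+1}\ge\theta_s$ forces $F=o(1)$. So the total early mass is $o(1)$. The true energy selected in this stage is also $o(1)$.

With $\gamma^\circ=(1+\kappa m_0\sigma_*^2)^{-1}$, equation (10) gives, on both $\tilde T^l$ and $T^l$,

$$\begin{gathered}c_0=t\sigma_*^2\gamma^\circ+o(1),\qquad c_k=tR+o(1)\ \text{ for early }k,\\ \text{true coefficients}\ \ge\ \Phi(w_*)\gamma^\circ-o(1).\end{gathered} \tag{16}$$

In this stage $m_0=w_*+o(1)$ and $\|r\|=R+o(1)$. Thus $c_0=tR^2+o(1)$, while all other coefficients are at least $tR-o(1)$. Only atoms of $W_0$ are discarded. By (11), their correlations are $tR^2+o(1)\in(0,t\|r\|)$. This closes the induction.

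*Stage 3: all remaining steps.* The first of these steps is idle. Missed atoms then have $\theta x\le t$, with equality only on a null set. We show inductively that all further steps are idle and displace only atoms of $W_0$. Call the batches of this stage *late*. They are orthogonal to the other candidate columns, so (16) remains valid.

When $W_0$ loses mass $m>0$, the displaced columns are not orthogonal to the true columns of $T^0$. These exist because $\Phi(w_0)<t$ implies $E(w_0)<1$. The proof of Lemma 3 then gives $c_0'<(1+\kappa m)c_0$. Hence $\|r\|$ strictly decreases and $c_0<t\|r\|$ persists. In particular, no further true atom is selected. Four facts remain to be checked.

*Late batches are retained.* Their coefficients $t\|r^{k-1}\|/(1+\kappa m_k)$ exceed the value $c$ in (13).

*True atoms are retained.* By (16), their coefficients exceed $c_0$, which suffices if $m_0\ge\lambda$. If $m_0<\lambda$, they are at least $\Phi(w_*)-o(1)>tR+o(1)\ge c$.

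*Early batches are retained.* Fix $\mu\in(0,w_*/2)$ such that

$$R_1:=\frac{\sigma_*^2}{1+\kappa(w_*-2\mu)\sigma_*^2}<R.$$

While $m_0\ge w_*-\mu$, we have $c_0,c_0'\le tR_1+o(1)$, so $W_0$ is discarded before any early batch. By (14), each such step lowers $\|r\|^2$ by at least $\kappa m(\|r\|^2-R_1^2-o(1))$. Summing these decreases shows that, once $m_0<w_*-\mu$,

$$\|r\|^2\le\frac{R^2+\kappa\mu R_1^2}{1+\kappa\mu}+o(1).$$

The right side is below $R^2$ by a constant. From then on the early coefficients exceed $c$.

*Discarded atoms are not selected again.* By (11), $g\le c_0<t\|r\|$ as long as all earlier correlations of the atom were nonnegative. To verify nonnegativity, write $g=f-v$, where $v$ is the contribution of the late batches and $f=c_0+o(1)$. Initially $v=0$, and a step replaces $v$ by $(v+\kappa mf)/(1+\kappa m)$. The masses $m$ sum to at most one, so $v$ is at most $1-e^{-\kappa}$ times the largest past value of $f$. By (16), $c_0$ is bounded below and is nondecreasing up to $o(1)$. Hence $g\ge e^{-\kappa}c_0-o(1)>0$.

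The missed energy is therefore always at least $E(w_*)$. □

Theorems 2 and 3(b) show that $\alpha^*$ is the exact threshold for small fixed ratios $L/K$, for every strictly increasing profile. Whenever $\alpha_0=\alpha^*$, Theorem 3(a) shows that no schedule of sizes $O(K)$ improves on it within a fixed number of iterations.

## 6. COMPUTATIONAL COMPLEXITY

One iteration costs $O(M(N+(K+L)^2))$ operations [1]. For $\alpha>\alpha^*$ and a fixed ratio $L/K\le\bar\lambda$, Theorem 2 gives exact recovery in $O(\log(2/x_{\min}))$ iterations. For Gaussian amplitudes, $x_{\min}\ge K^{-2}$ w.h.p. Any fixed margin above the threshold is then enough for exact recovery at total cost $O(M(N+K^2)\log K)$, with a constant that depends on the margin.

## 7. NUMERICAL EVALUATION

**Theorem 4.** *For constant, uniform and Gaussian amplitudes, $\alpha_0=\alpha^*$. The values are $1$, approximately $0.505$, and approximately $0.427$, respectively.*

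*For Gaussian amplitudes and $L/K\to\lambda$, BMP fails if $\lambda\ge1$ and $\alpha\le0.48$, or if $\lambda\ge2$ and $\alpha\le0.54$. For every $\alpha$, it fails for all sufficiently large fixed $\lambda$.*

*Proof.* The case $\xi=1$ follows directly from (2) and (3). In the other two cases, let $w_c$ be the unique solution of

$$E(w)+wE(w)^2\xi(w)^2=1, \tag{17}$$

and put $u_c=\xi(w_c)$. At $w_c$, all four terms in (2) and (3) equal $u_c^{-2}$. It therefore suffices to show that $\Phi\le\xi$ on $(0,w_c]$ when $\kappa=u_c^2$. Equality holds at $w_c$, so it is enough that $\Phi/\xi$ increases there.

For uniform amplitudes, $\xi(w)=\sqrt3w$ and $E(w)=w^3$, so the monotonicity is clear. Equation (17) becomes $w^3+3w^9=1$, which gives $u_c^{-2}\approx0.505$.

For Gaussian amplitudes, use $u=\xi(w)$ as the variable. With $\varphi$ the standard normal density,

$$w=2\int_0^u\varphi,\qquad E=w-2u\varphi(u).$$

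**Table 2.** Values for the Gaussian profile

| $u$ | 1.08 | 1.28 | 1.30 | $0.54^{-1/2}$ | $0.48^{-1/2}$ | 1.53 | 1.54 |
|---|---|---|---|---|---|---|---|
| $w$ | .7199 | .7995 | .8064 | .8264 | .8511 | .8740 | .8764 |
| $E$ | .2389 | .3493 | .3608 | .3963 | .4447 | .4953 | .5011 |

Table 2 gives $1.53<u_c<1.54$, and numerically $u_c\approx1.531$. The logarithmic derivative

$$\frac{uE'(u)}{E(u)}=\Big(\int_0^1s^2e^{u^2(1-s^2)/2}\,ds\Big)^{-1}$$

is decreasing. It exceeds $2$ at $u=1.3$ and $1.77$ at $u=1.54$. On $[1.3,u_c]$ we also have $\kappa wE/(1+\kappa wE)>0.4$. Since $1.77\times1.4>2$, it follows that $d\log\Phi^2/d\log u>2$ throughout $(0,u_c]$. This proves $\alpha_0=\alpha^*$.

Now let $\lambda\ge1$, and define $w$ by $\xi(w)=t$. If $\Phi(w)\ge t$, Lemma 4 gives failure. Otherwise $t<u_c$. Define $w'$ by $\xi(w')=\Phi(w)$. The first supplement then contains true mass $w-w'$ and false mass $v=\lambda-w+w'>0$. We claim that the ideal candidate set never changes if

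$$(1+\kappa v)E(w')>1. \tag{18}$$

Let $r=r^0$, and let $\tilde r$ be the residual on $\tilde T^1$. Then $\langle r,\tilde r\rangle=\langle x,\tilde r\rangle=\|\tilde r\|^2$. By (12), $e_1=-t\|r\|$ on $W_0$. The normal equations on $W_1$ and $W_0$, together with Lemma 2, give

$$c_1=\frac{t\|\tilde r\|^2}{\|r\|},\qquad c_0=t(1+\kappa v)\|\tilde r\|^2,\qquad\gamma_1=\frac{\|\tilde r\|^2}{E(w')}.$$

Since $\|r\|=\theta_1E(w)>E(w')$, all coefficients on $\Delta^1$ are at most $t\gamma_1$. The old true coefficients are at least $t\gamma_0>t\gamma_1$, and (18) says that $c_0>t\gamma_1$. Hence $T^1=T^0$, and every later step repeats this one.

The quantity $\Phi(w)$ increases with $t$, and $w<0.877$ because $t<u_c$. For $\alpha\le0.48$ and $\lambda\ge1$, Table 2 gives $\Phi(w)>1.28$, so

$$(1+\kappa v)E(w')>(1+2.083\times0.922)\times0.349>1.$$

For $\alpha\le0.54$ and $\lambda\ge2$, it gives $\Phi(w)>1.08$, so

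$$(1+\kappa v)E(w')>(1+1.851\times1.842)\times0.238>1.$$

For any fixed $\alpha$, (18) holds once $\lambda$ is large. Theorem 1 completes the proof. □

Table 3 collects the consequences for the signal model simulated in [1]. The entries are asymptotic, and no finite-size accuracy is claimed.

**Table 3.** Gaussian amplitudes, with $M$ in units of $K\log(N/K)$

| Method | Measurements |
|---|---|
| BMP, sufficiently small fixed $L/K$ | exact recovery above $2\alpha^*\approx0.853$ |
| BMP, any schedule of sizes $O(K)$ | fails below $2\alpha^*$ |
| SP ($L=K$) | fails up to $0.96$ |
| BMP with $L=2K$ | fails up to $1.08$ |
| $l_1$ minimization [9, 10] | threshold $2$ |

## 8. CONCLUSION

For Gaussian matrices and $K/N\to0$, BMP follows a deterministic pursuit in which each batch of false indices is aligned with the residual that selected it. This yields the exact threshold (2) for small fixed ratios $L/K$ and amplitude distributions without atoms. For Gaussian, uniform and constant amplitudes, a small supplement set minimizes the number of measurements among all schedules of sizes $O(K)$ run for a fixed number of iterations. For Gaussian amplitudes, the sizes $K$ and $2K$ are strictly worse.

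Two questions remain open. The failure results do not cover iteration counts that grow with the dimension. Also, for profiles with $\alpha_0<\alpha^*$, we have not excluded that a large supplement set succeeds between these two values.
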